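# The Computational Threshold of Sparse Gram Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a random sparse matrix $X\in\mathbb R^{n\times r}$, with about $s$ nonzero entries per row, from its exact Gram matrix $XX^\top$. Combinatorial methods stop at $s\approx\sqrt r$, and the known guarantees beyond that point need many more rows than columns. We locate the computational threshold for every aspect ratio. It is $s^\star=\sqrt{\max(n,r)}$ when the nonzero entries are random signs, and $s^\star=\max(n,r)/\sqrt r$ when they all equal one. For $s\le s^\star n^{-\epsilon}$ we recover $X$ exactly in polynomial time. Above $s^\star$ we prove that polynomials of degree $(s/s^\star)^{\Omega(1)}$ cannot estimate any co-occurrence statistic of order three or more, although the input contains no noise. The matrix remains identifiable up to $s=n^{1-\epsilon}$, so there is a statistical-computational gap. As a special case, the sample threshold of orthogonal dictionary learning in dimension $r$ with sparsity $s\gg\sqrt r$ is $s^2$ for signed coefficients and $s\sqrt r$ for Boolean ones.

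## 1 Introduction

We consider sparse Gram factorization (SGF), in which a sparse matrix has to be reconstructed from the inner products of its rows.

**Definition 1 (SGF).** Let $0<\rho\le 1/4$, and let $X\in\mathbb R^{n\times r}$ have i.i.d. entries from one of two laws:

- *Boolean:* $X_{ia}=1$ with probability $\rho$, and $0$ otherwise.
- *Signed:* $X_{ia}=\pm1$ with probability $\rho/2$ each, and $0$ otherwise.

Given $r$, $\rho$ and $G=XX^\top$, the task is to find the columns of $X$, up to order and sign.

In the Boolean model, $G_{ij}$ counts the overlapping communities that contain both $i$ and $j$. In the signed model, $G$ is the covariance of a factor model with sparse loadings. Versions of the problem arise in layerwise learning of sparse networks (Neyshabur and Panigrahy, 2013; Arora, Bhaskara, Ge and Ma, 2014) and in reconstruction attacks on private training (Chen et al., 2022). For $r\le n$, knowing $G$ is the same as knowing $X$ up to a rotation, so SGF contains orthogonal dictionary learning with $n$ samples.

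Write $s=\rho r$ for the expected row sparsity. If $s\ll\sqrt r$, two rows rarely share a column, and the columns appear as cliques in the support of $G$. If $s\gg\sqrt r$, each entry of $G$ mixes many columns and this picture is lost. The same square-root barrier limits the dictionary learning algorithms of Spielman et al. (2012) and Arora, Ge and Moitra (2014). Moment methods pass the barrier when $n$ is much larger than $r$. This leaves two questions. Is the barrier inherent when $n$ is at most comparable to $r$? And how many rows are needed to pass it by a given amount? We answer both, with low-degree polynomials as the model of computation for the lower bound.

**Notation.** $X_a$ is the $a$-th column of $X$. We put $\bar X=X-\mathbb EX$, $\bar G=\bar X\bar X^\top$ and $\nu=\operatorname{Var}(X_{11})$. The matrix $\bar G$ is an affine function of $G$: it equals $G$ in the signed model, and $\bar G_{ij}=G_{ij}-\rho G_{ii}-\rho G_{jj}+\rho^2r$ in the Boolean model. Let $k=\rho n$ be the expected column sparsity, and $\mu=r\rho^2=s^2/r$ the expected overlap of two rows. Set $q=3$ in the Boolean model and $q=4$ in the signed model, and define

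$$s^\star=\sqrt r\,\max(1,n/r)^{1/(q-2)}.$$

The letter $C$ denotes constants that may change from line to line.

### 1.1 Our Contributions

**Computational lower bounds.** If $s\ge CD^{15}s^\star$, no degree-$D$ polynomial in $G$ has nonvanishing correlation with a co-occurrence statistic of three or more rows. The result holds at zero noise and for all $n$ and $r$, including the overcomplete case $r\gg n$.

**Algorithms.** If $s\le s^\star n^{-\epsilon}$, we recover $X$ in polynomial time. The new ingredient is a denoising step for empirical cumulant tensors. We also recover $X$ in time $\exp(\tilde O(1+s^2/r))$ whenever $s\le n^{1-\epsilon}$.

**The role of sign symmetry.** The two models have the same threshold when $r\ge n$. When $r<n$, random signs remove the third cumulant, and this lowers the threshold by a factor $\sqrt{n/r}$.

| | Low-degree lower bound | Recovery guarantees |
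|---|---|---|
| Previous | $s\gg\sqrt n$, for one sparse column among Gaussian columns | $s\lesssim\sqrt r$; or $n\gtrsim rs$; or $n\gtrsim r^2$ |
| Signed (this work) | $s\gg\sqrt{\max(n,r)}$ | $s\le n^{-\epsilon}\sqrt{\max(n,r)}$ |
| Boolean (this work) | $s\gg\max(n,r)/\sqrt r$ | $s\le n^{-\epsilon}\max(n,r)/\sqrt r$ |

*Table 1: Thresholds up to logarithmic factors. The earlier results, and their differing assumptions, are described in Section 1.2.*

### 1.2 Connections to Previous Work

The algorithm of Spielman et al. (2012) learns a complete dictionary for $s\lesssim\sqrt r$, and $O(r\log r)$ samples suffice for a variant of it (Adamczak, 2016; Błasiok and Nelson, 2016). Sun et al. (2017) and Schramm and Steurer (2017) reach linear sparsity with larger polynomial sample sizes. Zhai et al. (2020) show that, for Bernoulli–Gaussian coefficients, the global maximizer of an $\ell^4$ objective is accurate once $n\gtrsim rs\log r$. For Gram matrices, Kueng and Tropp (2021) give an exact algorithm under a condition that forces $n\gtrsim r^2$, and Chen et al. (2022) treat very sparse Boolean rows.

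The closest lower bound is that of Mao and Wein (2021). They hide one sparse column among $r-1$ Gaussian columns and find the threshold $\rho r\approx\sqrt n$, which agrees with ours in the signed case with $r\le n$. Auddy and Yuan (2025) obtain the threshold $n\approx r^2$ for independent component analysis with bounded moments. Neither half of the Mao–Wein result transfers to SGF. Their spectral method cannot separate $r$ columns with the same law. Their lower bound is for testing against a Gaussian matrix, and in SGF that test is easy from the diagonal of $G$.

For $r$ proportional to $n$ and discrete priors, Barbier et al. (2025) predict a phase in which factorization is possible but algorithmically hard. Theorem 2 with constant $\rho$ supports this prediction at zero noise.

### 1.3 The Low-Degree Method

We use the estimation framework of Schramm and Wein (2022). The columns are unordered, so the target must be symmetric in them. For $I\subseteq[n]$ let

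$$T_I=\sum_{a=1}^r\prod_{i\in I}\bar X_{ia},\qquad 
\mathrm{Corr}_{\le D}(I)=\sup_{\deg f\le D}\frac{\mathbb E[f(G)\,T_I]}{\sqrt{\mathbb E f(G)^2\;\mathbb E T_I^2}}.$$

For $|I|=2$, $T_I$ is an entry of $\bar G$. A solution of SGF gives every $T_I$ (with $|I|$ even in the signed model).

Bounds on $\mathrm{Corr}_{\le D}$ are unconditional statements about polynomials. They are standard evidence of computational hardness, but they do not imply it (Zadik et al., 2022; Jia and Vijayaraghavan, 2026; Mao, 2026). None of our results assumes a low-degree conjecture.

## 2 Main Results

### 2.1 Lower bounds for SGF

**Theorem 2 (Low-degree lower bound).** There is an absolute constant $C_0$ with the following property. If $D\ge1$ and $s\ge C_0D^{15}s^\star$, then for every $I$ of size $t\ge3$,

$$\mathrm{Corr}_{\le D}(I)^2\le C_t\,r^{1-t/2},$$

where $C_t$ depends only on $t$.

The proof is in Appendix A. Thus polylogarithmic degree fails once $s$ exceeds $s^\star$ by a polylogarithmic factor, and degree $n^{\Omega(\epsilon)}$ fails when $s\ge s^\star n^\epsilon$. A single summand of $T_I$ has squared correlation $1/r$ with it. For $t\ge5$, low-degree polynomials therefore do worse than an observer who knows just one column.

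**Remark.** Theorem 2 also holds if independent noise is added to $G$, because averaging over the noise preserves degree and cannot increase $\mathbb Ef^2$.

### 2.2 Algorithms for SGF

In this subsection $\epsilon\in(0,1/2)$ is fixed, $n\to\infty$, and

$$n^{\epsilon-1}\le\rho\le n^{-\epsilon}.\tag{1}$$

**Theorem 3 (Recovery below the threshold).** Assume (1) and $s\le s^\star n^{-\epsilon}$. A randomized polynomial-time algorithm solves SGF exactly with probability $1-o(1)$. If also $s\ge\sqrt r$, then $\mathrm{Corr}_{\le D}(I)\to1$ for $|I|=q$ and a constant $D=D(\epsilon)$.

The second statement shows that the quantity bounded in Theorem 2 has a transition at $s^\star$. The next result shows that the obstruction is not statistical.

**Theorem 4 (Recovery above the threshold).** Assume (1) and $s\le n^{1-\epsilon}$. Then SGF can be solved exactly, with probability $1-o(1)$, in time $\exp(O((1+\mu)\log^4n))$.

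Both theorems are proved in Appendix B. For example, when $r=n$ the gap covers all of $n^{1/2+\epsilon}\le s\le n^{1-\epsilon}$.

### 2.3 Lower bounds and algorithms for dictionary learning

In orthogonal dictionary learning, one observes the $n$ rows of $Y=XO$, where $O$ is a uniformly random $r\times r$ orthogonal matrix. The task is to find $O$ up to a signed permutation of its rows.

**Corollary 5.** Fix $\epsilon>0$, let $r\to\infty$, and suppose $r^{1/2+\epsilon}\le s\le r^{1-\epsilon}$. Put $n^\star=s^2$ in the signed model and $n^\star=s\sqrt r$ in the Boolean model.

1. With $n\ge n^\star r^{\epsilon}$ samples, $O$ can be recovered in polynomial time with probability $1-o(1)$.
2. With $n\le n^\star r^{-\epsilon}$ samples, polynomials in $Y$ of degree at most $r^{\epsilon/31}$ obey the bound of Theorem 2.
3. With no limit on running time, $2r$ samples suffice.

The proof is in Appendix C.

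## 3 Proof Ideas

**Low-degree lower bounds.** As in Sohn and Wein (2025), we construct a function of $X$ with small norm that has the same correlation as $T_I$ with every low-degree polynomial in $G$. Since $G$ is a sum over independent columns, this reduces to a question about one column. Tilt the law of the column by the exponential of a quadratic form, and expand its $I$-th moment in terms of its first two moments. This is a small-correlation expansion of the kind used for the inverse Ising problem (Sessak and Monasson, 2009).

The terms of the expansion are graphs on the rows. Integrating out a weakly coupled row only changes the quadratic form, up to an error of order $q$. Hence every vertex outside $I$ has degree at least $q$. A vertex of degree $d$ contributes $(n/r)\mu^{-(d-2)/2}$ to the squared norm. This is small for all $d\ge q$ when $s\gg s^\star$.

**Algorithms.** The rotation is encoded in the order-$q$ cumulant tensor of the rows. Near the threshold, the empirical tensor is much too noisy to decompose directly. We contract independent copies of it along a large $q$-connected graph. Connectivity forces every noise term to be small in Frobenius norm. Tensor networks were used for other problems by Moitra and Wein (2019) and Kunisky et al. (2024), and our rounding step follows Schramm and Steurer (2017).

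The remaining algorithms enumerate seeds, as in Arora et al. (2012) and Holtzman et al. (2020). Each algorithm produces a list of candidates, and a single fixed-point test selects the true columns.

## 4 Discussion

We have determined the exponent of the sparsity at which SGF becomes hard for low-degree polynomials, and matched it with a polynomial-time algorithm. The degree needed above the threshold remains open, since the exponent $15$ in Theorem 2 is not optimized. The exponent of our running time also grows as $\epsilon\to0$.

Lattice reduction defeats low-degree predictions in some noiseless discrete problems (Zadik et al., 2022), and we know of no such attack on SGF. Discreteness is not essential to our lower bound. In the signed model, the same proof applies with different constants to any fixed nondegenerate symmetric amplitude law on $[-1,1]$.

## References

- R. Adamczak (2016). A note on the sample complexity of the Er-SpUD algorithm by Spielman, Wang and Wright for exact recovery of sparsely used dictionaries. *JMLR*.
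- S. Arora, A. Bhaskara, R. Ge, T. Ma (2014). Provable bounds for learning some deep representations. *ICML*.
- S. Arora, R. Ge, A. Moitra (2014). New algorithms for learning incoherent and overcomplete dictionaries. *COLT*.
- S. Arora, R. Ge, S. Sachdeva, G. Schoenebeck (2012). Finding overlapping communities in social networks: toward a rigorous approach. *EC*.
- A. Auddy, M. Yuan (2025). Large-dimensional independent component analysis: statistical optimality and computational tractability. *Ann. Statist.*
- J. Barbier, F. Camilli, J. Ko, K. Okajima (2025). Phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. *Phys. Rev. X*.
- J. Błasiok, J. Nelson (2016). An improved analysis of the ER-SpUD dictionary learning algorithm. *ICALP*.
- S. Chen, Z. Song, R. Tao, R. Zhang (2022). Symmetric sparse Boolean matrix factorization and applications. *ITCS*.
- F. Harary (1962). The maximum connectivity of a graph. *PNAS*.
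- G. Holtzman, A. Soffer, D. Vilenchik (2020). A greedy anytime algorithm for sparse PCA. *COLT*.
- H. Jia, A. Vijayaraghavan (2026). Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
- R. Kueng, J. Tropp (2021). Binary component decomposition part I: the positive-semidefinite case. *SIAM J. Math. Data Sci.*
- D. Kunisky, C. Moore, A. Wein (2024). Tensor cumulants for statistical inference on invariant distributions. *FOCS*.
- C. Mao, A. Wein (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
- S. Mao (2026). The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
- A. Moitra, A. Wein (2019). Spectral methods from tensor networks. *STOC*.
- B. Neyshabur, R. Panigrahy (2013). Sparse matrix factorization. arXiv:1311.3315.
- T. Schramm, D. Steurer (2017). Fast and robust tensor decomposition with applications to dictionary learning. *COLT*.
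- T. Schramm, A. Wein (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*
- V. Sessak, R. Monasson (2009). Small-correlation expansions for the inverse Ising problem. *J. Phys. A*.
- Y. Sohn, A. Wein (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
- D. Spielman, H. Wang, J. Wright (2012). Exact recovery of sparsely-used dictionaries. *COLT*.
- J. Sun, Q. Qu, J. Wright (2017). Complete dictionary recovery over the sphere I, II. *IEEE Trans. Inf. Theory*.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- I. Zadik, M. J. Song, A. Wein, J. Bruna (2022). Lattice-based methods surpass sum-of-squares in clustering. *COLT*.
- Y. Zhai, Z. Yang, Z. Liao, J. Wright, Y. Ma (2020). Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. *JMLR*.

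## A Proofs of Low-Degree Lower Bounds

**Preliminaries and notation.** Let $x\in\mathbb R^n$ have the law of a column. Put $\bar x=x-\mathbb Ex$ and $\bar x_I=\prod_{i\in I}\bar x_i$. An *edge* is a subset $e\subseteq[n]$ of size one or two. Define

$$h_{\{i\}}(x)=x_i^2-\rho,\qquad h_{\{i,j\}}(x)=\bar x_i\bar x_j,\qquad v_e=\mathbb Eh_e^2\ge(\rho/2)^{|e|}.$$

The $h_e$ are centered and mutually orthogonal. Together with $1$ they span all products $x_ix_j$, and in the Boolean model $h_{\{i\}}=\bar x_i$. So a polynomial of degree $D$ in $G$ is a polynomial of degree at most $D$ in the sums $H_e=\sum_ah_e(X_a)$.

For a multiset $\alpha$ of edges, let $|\alpha|$ be its size, $V(\alpha)$ the union of its edges, and $\alpha!=\prod_e\alpha_e!$. The *degree* of a vertex is the number of edges of $\alpha$ that contain it, counted with multiplicity.

All power series below are formal. For variables $J=(J_e)$, let

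$$Z(J)=\mathbb E\,e^{J\cdot h(x)},\qquad \langle F\rangle_J=\frac{\mathbb E[F(x)e^{J\cdot h(x)}]}{Z(J)},\qquad g_e(J)=\frac{\langle h_e\rangle_J}{v_e}.$$

By orthogonality, $g_e(J)$ equals $J_e$ plus terms of order at least two. The map $J\mapsto g$ therefore has a formal inverse $J(g)$. Define coefficients $a_\alpha$ by

$$\Phi(g):=\langle\bar x_I\rangle_{J(g)}=\sum_\alpha a_\alpha g^\alpha .$$

### A.1 Reduction to one column

**Lemma 6.** Let $D\le r$, and write $(r)_m=r(r-1)\cdots(r-m+1)$. Then

$$\mathrm{Corr}_{\le D}(I)^2\le\frac r{\nu^t}\sum_{|\alpha|\le D}\frac{a_\alpha^2\;\alpha!}{(r)_{|\alpha|}\prod_ev_e^{\alpha_e}}.$$

*Proof.* For $\alpha=\{e_1,\dots,e_m\}$ put

$$\psi_\alpha=\frac1{(r)_m}\sum_{c_1,\dots,c_m\in[r]\text{ distinct}}\ \prod_{l=1}^m\frac{h_{e_l}(X_{c_l})}{v_{e_l}}.$$

The columns are independent, so

$$\mathbb E[\psi_\alpha e^{J\cdot H}]=Z(J)^r g(J)^\alpha,\qquad \mathbb E[T_Ie^{J\cdot H}]=rZ(J)^r\,\Phi(g(J)).$$

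Let $\Psi=r\sum_{|\alpha|\le D}a_\alpha\psi_\alpha$. Then $\mathbb E[(T_I-\Psi)e^{J\cdot H}]$ has no terms of order at most $D$ in $J$. This says that $\mathbb E[fT_I]=\mathbb E[f\Psi]$ for every polynomial $f$ of degree at most $D$ in $H$. By Cauchy–Schwarz, $\mathrm{Corr}_{\le D}(I)^2\le\mathbb E\Psi^2/\mathbb ET_I^2$.

Two summands in the definitions of the $\psi_\alpha$ are orthogonal unless they assign the same edges to the same columns. Hence the $\psi_\alpha$ are orthogonal, and $\mathbb E\psi_\alpha^2=\alpha!/\big((r)_m\prod_ev_e^{\alpha_e}\big)$. Finally, $\mathbb ET_I^2=r\nu^t$. ∎

### A.2 Vertices of small degree do not occur

For $I\subseteq W\subseteq[n]$, let $\Phi^W$ be the series defined in the same way from the coordinates and edges inside $W$.

**Lemma 7.** If $a_\alpha\neq0$, then $I\subseteq V(\alpha)$, and every vertex of $V(\alpha)\setminus I$ has degree at least $q$. Moreover, $a_\alpha$ is then the coefficient of $g^\alpha$ in $\Phi^{V(\alpha)}$.

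*Proof.* Fix $W$ and $i\in W$. Let $\mathfrak b$ be the ideal of $\mathbb R[[g]]$ generated by the $g_e$ with $e\ni i$.

Suppose $J_e=0$ for all $e\ni i$. Under the tilt, $x_i$ then keeps its original law and is independent of the other coordinates. So $g_e(J)=0$ for all $e\ni i$. The map $J\mapsto g$ thus restricts to an invertible map of this coordinate subspace, and its inverse preserves the subspace. In other words,

$$J_e(g)\in\mathfrak b\quad\text{for all }e\ni i.\tag{2}$$

If $i\in I$, then $\langle\bar x_I\rangle_J=0$ on the subspace, so $\Phi^W\in\mathfrak b$. Taking $W=[n]$ proves $I\subseteq V(\alpha)$.

Now let $i\notin I$. The part of $J\cdot h$ that involves $x_i$ is $J_{\{i\}}h_{\{i\}}+\bar x_i\ell$, where $\ell=\sum_{j\ne i}J_{\{i,j\}}\bar x_j$. Expand

$$\log\mathbb E_{x_i}\exp\big(J_{\{i\}}h_{\{i\}}+\bar x_i\ell\big)=\sum_{d\ge0}c_d(J_{\{i\}})\,\ell^d .$$

By (2), the terms with $d\ge q$ lie in $\mathfrak b^q$. In the signed model, the terms with odd $d$ vanish by symmetry. What remains is a combination of $1$ and $\ell^2$, and also of $\ell$ in the Boolean model. In both models it lies in the span of $1$ and the $h_e$ with $e\subseteq W\setminus\{i\}$. The multiple of $1$ cancels in $\langle\cdot\rangle$.

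Hence there are series $J'_e(g)$, for $e\subseteq W\setminus\{i\}$ and without constant terms, such that

$$\langle F\rangle^W_{J(g)}\equiv\langle F\rangle^{W\setminus\{i\}}_{J'(g)}\pmod{\mathfrak b^q}$$

for every $F$ that does not depend on $x_i$. Taking $F=h_e$ gives $g_e\equiv g_e^{W\setminus\{i\}}(J')$. Taking $F=\bar x_I$ then gives

$$\Phi^W(g)\equiv\Phi^{W\setminus\{i\}}\big(g^{W\setminus\{i\}}(J')\big)\equiv\Phi^{W\setminus\{i\}}(g)\pmod{\mathfrak b^q}.$$

So $\Phi^W$ has no monomial in which $i$ has degree between $1$ and $q-1$, and its monomials that avoid $i$ are those of $\Phi^{W\setminus\{i\}}$. The first fact gives the degree condition. Applying the second to each vertex outside $V(\alpha)$ gives the last claim. ∎

### A.3 The size of the coefficients

**Lemma 8.** If $|\alpha|=m\ge1$, then $|a_\alpha|\le(6m)^{4m}(2\rho)^{|V(\alpha)|}$.

*Proof.* By Lemma 7 we may work in $W=V(\alpha)\supseteq I$. This set has at most $2m$ vertices and contains $L\le3m^2$ edges. Put $\delta=1/(144L^2)$ and $y=2\delta L$. For $B\subseteq W$ and a series $P=\sum_\beta P_\beta g^\beta$, define

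$$\|P\|_B=\sum_\beta|P_\beta|\,\delta^{|\beta|}(2\rho)^{-|V(\beta)\setminus B|}.$$

Since $2\rho\le1$,

$$\|PP'\|_{B\cup B'}\le\|P\|_B\|P'\|_{B'},\qquad \|P\|_B\le(2\rho)^{-|B'\setminus B|}\|P\|_{B'}.\tag{3}$$

Suppose that the $J_e$ are series in $g$ without constant terms, and that

$$\|J_e\|_e\le2\delta\quad\text{for all }e.\tag{4}$$

Let $b_i=\max(|x_i|,\rho)$. Then $|\bar x_i|$ and $|h_{\{i\}}|$ are at most $b_i\le1$, and $\mathbb Eb_i\le2\rho$. So if $|F|\le\prod_{i\in B}b_i$, then $|\mathbb E[Fh^\beta]|\le(2\rho)^{|B\cup V(\beta)|}$. By (3) and (4), $\|J^\beta\|_B\le(2\rho)^{-|V(\beta)\setminus B|}(2\delta)^{|\beta|}$. Therefore

$$\Big\|\sum_{|\beta|\ge2}\mathbb E[Fh^\beta]\frac{J^\beta}{\beta!}\Big\|_B\le(2\rho)^{|B|}(e^y-1-y)\le(2\rho)^{|B|}y^2.\tag{5}$$

With $F=1$, this gives $\|Z-1\|_\emptyset\le y^2$. Hence $\|Z^{-1}\|_\emptyset\le2$ and $\|Z^{-1}-1\|_\emptyset\le2y^2$. With $F=h_e$, it shows that $N_e=\mathbb E[h_ee^{J\cdot h}]/v_e$ satisfies $\|N_e-J_e\|_e\le16y^2$. Consequently

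$$\|g_e(J)-J_e\|_e=\|(N_e-J_e)Z^{-1}+J_e(Z^{-1}-1)\|_e\le36y^2=\delta .$$

The variable $g_e$ has $\|g_e\|_e=\delta$. So the iteration $J\leftarrow g-(g(J)-J)$, started at $J=0$, preserves (4). Its $j$-th iterate agrees with the inverse $J(g)$ up to order $j$, so $J(g)$ satisfies (4) as well.

Finally take $F=\bar x_I$ and $B=I$. Since $t\ge3$, we have $\mathbb E[Fh^\beta]=0$ for $|\beta|\le1$. Thus (5) gives $\|\Phi^W\|_I\le2y^2(2\rho)^t\le(2\rho)^t$. Reading off one coefficient gives $|a_\alpha|\le\delta^{-m}(2\rho)^{|V(\alpha)|}$, and $\delta^{-1}\le(6m)^4$. ∎

### A.4 Proof of Theorem 2

Let $\Gamma=(s/s^\star)^2\ge C_0^2D^{30}$. By the definition of $s^\star$,

$$\Gamma\le\mu,\qquad n/r\le(\mu/\Gamma)^{(q-2)/2}.\tag{6}$$

Since $\Gamma\le\mu\le r$, we have $D\le r/2$. So for $m=|\alpha|\le D$, the denominator in Lemma 6 is at least $(r/2)^m(\rho/2)^{2m}=(\mu/8)^m$.

Group the nonzero terms of Lemma 6 by $m$ and by $w=|V(\alpha)\setminus I|$. Summing degrees and using Lemma 7 gives $2m\ge t+qw$. There are at most $n^w$ choices of $V(\alpha)$. For each choice, the sum of $\alpha!$ is at most $m!\binom{L+m-1}{m}\le(4m^2)^m$. By Lemma 8, the group contributes at most

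$$r\Big(\frac2\rho\Big)^t\,n^w\,(4m^2)^m\,(6m)^{8m}(2\rho)^{2t+2w}\Big(\frac8\mu\Big)^m\le(Cm^{10})^m\,r^{1-t/2}\Big(\frac nr\Big)^w\mu^{-(j-w)},$$

where $j=m-t/2$ and we used $\rho^2=\mu/r$.

We have $j\ge qw/2$, so $j-w\ge w(q-2)/2$ and $j-w\ge j/3$. By (6),

$$(n/r)^w\mu^{-(j-w)}\le\Gamma^{-(j-w)}\le\Gamma^{-j/3}.$$

The sum over $w\le m$ can be absorbed into $C^m$. We obtain

$$\mathrm{Corr}_{\le D}(I)^2\le r^{1-t/2}\sum_{t/2\le m\le D}(Cm^{10})^{t/2}\Big(\frac{CD^{10}}{\Gamma^{1/3}}\Big)^{m-t/2}.$$

For large $C_0$ the ratio in parentheses is at most $1/2$, so the sum is bounded in terms of $t$ alone. ∎

## B Proofs for the Algorithms

Throughout this appendix we assume (1) and $s\le n^{1-\epsilon}$. The second condition follows from the hypotheses of Theorem 3. Indeed, if $r\le n$ then $s\le\rho n$, and if $r>n$ then $\mu\le1$ and $s=\mu/\rho$. It follows that

$$k\ge n^\epsilon,\qquad r\le n^2,\qquad \mu\le kn^{-\epsilon}.$$

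Constants may depend on $\epsilon$, and all $o(\cdot)$ terms are uniform. Running times count real arithmetic operations and singular value decompositions.

Let $A$ be $\bar G$ with its diagonal set to zero. Let $R$ be the set of the last $\lfloor n/2\rfloor$ rows. *Rounding* means replacing each coordinate by the nearest point of $\{0,\pm1\}$.

### B.1 Recognizing the columns

**Lemma 9.** With probability $1-o(1)$, all of the following hold.

1. Each column has $(1+o(1))k$ nonzero entries, of which $(1/2+o(1))k$ are in $R$. The supports of two columns share at most $kn^{-\epsilon/2}$ points. Each row has at most $2s+\log^2n$ nonzero entries.
2. $\|\bar X\|_{\rm op}^2\le C(k+s)\log n$, and $\max_{i,j}|A_{ij}|\le C(1+\sqrt\mu)\log n$.
3. For all $a$, all $j$, and $Q\in\{[n],R\}$, we have $\sum_{i\in Q}A_{ji}X_{ia}=\rho|Q|X_{ja}+o(k)$.

*Proof.* Parts 1 and 2 follow from the scalar and matrix Bernstein inequalities (Tropp, 2012) and a union bound.

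For part 3, condition on column $a$ and row $j$, with support sizes as in part 1. Column $a$ contributes $\bar X_{ja}\sum_{i\in Q\setminus\{j\}}\bar X_{ia}X_{ia}=\rho|Q|X_{ja}+o(k)$. The other columns contribute

$$\sum_{i\in Q\setminus\{j\}}\sum_{c\ne a}X_{ia}\bar X_{jc}\bar X_{ic}.$$

This is a sum of independent centered terms bounded by $1$, with total variance at most $Ck(\mu+\log^2n)$. By Bernstein's inequality it is $o(k)$ with probability at least $1-n^{-4}$. ∎

**Lemma 10.** With probability $1-o(1)$, every $z\in\{0,\pm1,\pm2\}^n$ with $1\le\|z\|_0\le4k$ satisfies

$$z^\top Az\le\Big(\max_a|\langle z,\bar X_a\rangle|+o(k)\Big)\|z\|_1 .$$

*Proof.* Let $m=\|z\|_0$ and $\tau=n^{-\epsilon/8}$. Averaging over random bipartitions of the support shows that $z=z'+z''$ for some disjointly supported $z',z''$ with

$$z^\top Az\le4\,z'^\top\bar Gz''=4\sum_a\zeta'_a\zeta''_a,\qquad \zeta'=\bar X^\top z',\quad\zeta''=\bar X^\top z''.$$

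Call column $a$ *heavy* if $|\zeta'_a|>\tau k$, and *light* otherwise.

*Light columns.* Fix $(z',z'')$ and condition on the rows in the support of $z'$. By Lemma 9(2), we need only consider outcomes with $\|\zeta'\|^2\le Cm(k+s)\log n$. The sum over light columns is then a sum of independent centered terms $\zeta'_az''_i\bar X_{ia}$. Each is bounded by $2\tau k$, and their total variance is at most

$$4m\rho\|\zeta'\|^2\le Cm^2kn^{-\epsilon}\log n.$$

By Bernstein's inequality, with probability at least $1-n^{-3m}$ the sum is at most

$$C\big(\sqrt{m^3kn^{-\epsilon}}+\tau km\big)\log n=o(km).$$

There are at most $(8n)^m$ pairs $(z',z'')$, so this holds for all pairs and all $m$ at once.

*Heavy columns.* Suppose there is a heavy column. Then $\tau k\le\|z\|_1\le8k$. Put $w_a=\sum_{i\in\operatorname{supp}X_a}|z_i|$. Both $|\zeta_a'|$ and $|\langle z,\bar X_a\rangle|$ are at most $w_a+\rho\|z\|_1$. So $w_a\ge\tau k/2$ for heavy $a$. By the intersection bound in Lemma 9(1), any $\ell$ heavy columns satisfy

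$$\ell\tau k/2\le\sum_aw_a\le\|z\|_1+\ell^2\tau^4k.$$

This fails for $\ell=\lceil20/\tau\rceil$, so there are at most $20/\tau$ heavy columns. The same inequality now gives

$$\sum_{a\text{ heavy}}|\langle z,\bar X_a\rangle|\le(1+o(1))\|z\|_1.$$

The lemma follows because $4\zeta'_a\zeta''_a\le\langle z,\bar X_a\rangle^2$ and $|\langle z,\bar X_a\rangle|\le8k$. ∎

Call $u\in\{0,\pm1\}^n$ *stable* if $1\le\|u\|_0\le1.01k$ and $\|Au-ku\|_\infty\le0.01k$.

**Lemma 11.** With probability $1-o(1)$, the stable vectors are exactly the $2r$ distinct vectors $\pm X_a$.

*Proof.* These vectors are distinct and stable by Lemma 9.

Conversely, let $u$ be stable. Then $u^\top Au\ge0.99k\|u\|_1$. By Lemma 10, after a possible change of sign, $\langle u,X_a\rangle\ge(0.99-o(1))k$ for some $a$. The integer vector $z=u-X_a$ therefore has $\|z\|_1\le\|z\|_2^2\le0.04k$.

Both $u$ and $X_a$ are stable, so $\|Az-kz\|_\infty\le0.02k$. Hence $z^\top Az\ge0.98k\|z\|_1$. If $z\ne0$, Lemma 10 gives $z^\top Az\le(0.04+o(1))k\|z\|_1$, a contradiction. ∎

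It therefore suffices to produce a list that contains every column. We keep its stable members, one from each pair $\pm u$.

### B.2 Seed enumeration

**Proof of Theorem 4.** Let $b=\lceil C(1+\mu)\log^3n\rceil$ with $C$ large. For all $i_1,\dots,i_b\in[n]$ and all signs $\sigma_1,\dots,\sigma_b$, add the rounding of $b^{-1}\sum_l\sigma_lA_{\cdot\,i_l}$ to the list. This takes time $(2n)^b\operatorname{poly}(n)$.

Fix a matrix $X$ that satisfies Lemma 9, and fix $a$. Draw the $i_l$ independently and uniformly from $\operatorname{supp}X_a$, and put $\sigma_l=X_{i_la}$. By Lemma 9, each $\sigma_lA_{ji_l}$ has mean $X_{ja}+o(1)$ and is bounded by $C(1+\sqrt\mu)\log n$. Hoeffding's inequality and a union bound over $j$ show that the rounding equals $X_a$ with positive probability. So $X_a$ is in the list. ∎

**Proof of Theorem 3 when $\mu\le n^{-\epsilon/4}$.** Let $b\ge20/\epsilon$ be an odd constant. For all indices $i_1,\dots,i_b$ and signs $\sigma_1,\dots,\sigma_b$, add the coordinatewise median of the vectors $\sigma_lG_{\cdot\,i_l}$ to the list.

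Fix $a$ and $j$. Call $i\in\operatorname{supp}X_a$ *bad* if $i=j$, or if rows $i$ and $j$ are both nonzero in some column other than $a$. If $i$ is not bad, then $X_{ia}G_{ji}=X_{ja}$.

Condition on row $j$ and column $a$, with support sizes as in Lemma 9(1). The indices $i\neq j$ are bad independently, each with probability at most $\rho(2s+\log^2n)\le3n^{-\epsilon/4}$. By Chernoff's bound, with probability $1-o(1)$ the fraction of bad indices is at most $n^{-\epsilon/5}$ for all $(a,j)$.

Now draw the seeds as in the previous proof. The probability that, for some $j$, at least half of them are bad is at most $n\,2^bn^{-\epsilon b/10}<1$. So $X_a$ is in the list. ∎

### B.3 Denoising the cumulant tensor

It remains to prove Theorem 3 when $\mu>n^{-\epsilon/4}$. The assumption $s\le s^\star n^{-\epsilon}$ then forces $r<n$ and $(r/n)\mu^{(q-2)/2}=(s/s^\star)^{q-2}\le n^{-\epsilon}$. Hence

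$$\theta:=\frac rn\max\big(\mu^{(q-2)/2},\,\mu^{-1/2}\big)\le n^{-\epsilon/2}.\tag{7}$$

The algorithm first computes some $Y\in\mathbb R^{n\times r}$ with $YY^\top=\bar G$. Then $Y=\bar XO$ for an orthogonal matrix $O$. Every step below commutes in distribution with rotations of $\mathbb R^r$. So, given $X$, the law of the final list does not depend on $O$, and we analyze the algorithm with $Y=\bar X$.

Let $\xi_i\in\mathbb R^r$ be the $i$-th row of $Y/\sqrt\nu$, and let $\mathrm{He}(\xi)$ be the Hermite tensor of order $q$. If the index $\mathbf a\in[r]^q$ contains each $a$ exactly $m_a$ times, then $\mathrm{He}(\xi)_{\mathbf a}=\prod_a\mathrm{He}_{m_a}(\xi_a)$, where $\mathrm{He}_j$ are the monic Hermite polynomials.

For a single coordinate, $\mathbb E\,\mathrm{He}_j(\xi_a)=0$ when $1\le j<q$. The number $\kappa=\mathbb E\,\mathrm{He}_q(\xi_a)$ equals $(1-2\rho)/\sqrt\nu$ in the Boolean model and $1/\rho-3$ in the signed model. Thus

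$$\mathbb E\,\mathrm{He}(\xi)=\kappa M,\qquad M=\sum_ae_a^{\otimes q},\qquad \kappa\ge\rho^{1-q/2}/4.$$

Fix a simple $q$-regular, $q$-vertex-connected graph $\mathcal N$ on a vertex set $U\cup\{*\}$, where $|U|\ge1+3/\epsilon$ is a constant. Such a graph exists on every even number of vertices larger than $q$ (Harary, 1962). Give each $v\in U$ its own batch of $n_0=\Theta(n)$ rows outside $R$, and set

$$\hat T_v=\frac1{\kappa n_0}\sum_{i\in\text{batch }v}\mathrm{He}(\xi_i)=M+\Delta_v.$$

For an edge coloring $\chi:E(\mathcal N)\to[r]$, let $\chi|_v\in[r]^q$ list the colors at $v$ in a fixed order. Define

$$\hat M_{\mathbf a}=\sum_{\chi:\ \chi|_*=\mathbf a}\ \prod_{v\in U}(\hat T_v)_{\chi|_v}.$$

The graph has constant size, so $\hat M$ can be computed in polynomial time.

**Lemma 12.** $\mathbb E\|\hat M-M\|_F^2\le Cr\theta$.

*Proof.* We first bound the covariances of $\Delta=\Delta_v$.

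Suppose a color $a$ occurs in $\mathbf a$ but not in $\mathbf a'$. If it fills all of $\mathbf a$, the two Hermite entries are independent. Otherwise $\mathrm{He}(\xi)_{\mathbf a}$ contains a centered factor that is independent of all the other factors in both entries. In either case $\mathbb E\Delta_{\mathbf a}\Delta_{\mathbf a'}=0$.

Suppose instead that $\mathbf a$ and $\mathbf a'$ use the same set of $c$ colors. For $1\le j\le q$ we have $\mathbb E\,\mathrm{He}_j(\xi_a)^2\le C\rho^{1-j}$. So both Hermite entries have second moment at most $C\rho^{c-q}$. By Cauchy–Schwarz,

$$|\mathbb E\Delta_{\mathbf a}\Delta_{\mathbf a'}|\le\frac{C\rho^{c-q}}{\kappa^2n_0}\le C\,\frac rn\,\mu^{(c-2)/2}\,r^{-c/2}\le C\theta\,r^{-c/2}.\tag{8}$$

Expand $\hat M=\sum_{S\subseteq U}M_S$, where $M_S$ uses $\Delta_v$ at the vertices of $S$ and $M$ at the other vertices. The graph $\mathcal N-*$ is connected, so $M_\emptyset=M$. The $\Delta_v$ are independent and centered, so the $M_S$ are orthogonal.

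Fix $S\ne\emptyset$ and put $S^+=S\cup\{*\}$. The quantity $\mathbb E\|M_S\|_F^2$ is a sum over pairs of colorings $(\chi,\chi')$. A pair contributes only if three conditions hold:

- each coloring is constant at every vertex outside $S^+$;
- the two colorings agree at $*$;
- the two colorings use the same set of colors at each vertex of $S$.

By connectivity, every color of $\chi'$ appears at a vertex of $S^+$, and so is a color of $\chi$. Each $\chi$ therefore has at most $C$ partners $\chi'$.

Group the colorings $\chi$ by their partition of the edges into color classes. There are at most $C$ partitions, and one with $N$ classes comes from at most $r^N$ colorings. Let $c_v$ be the number of classes at $v$, and let $d_K$ be the number of vertices of $S^+$ touched by the class $K$. By (8), a partition contributes at most $C\theta^{|S|}r^{\,\omega}$, where

$$\omega=N-\frac12\sum_{v\in S}c_v=\frac{c_*}2+\sum_K\Big(1-\frac{d_K}2\Big).$$

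Let $b=\min(q,|S^+|)\ge2$. Each component of $\mathcal N-S^+$ has at least $b$ neighbors in $S^+$, because its neighborhood either is all of $S^+$ or separates the graph. All edges that meet one component lie in one class. Every other edge has two distinct ends in $S^+$. So $d_K\ge2$ for every class, and if $S\ne U$ then some class has $d_K\ge b$.

We also have $c_*\le b$. This is clear when $b=q$. Otherwise $|S^+|<q$, so $\mathcal N-S^+$ is connected. All edges from $*$ to it then have one color, and there are at most $|S|$ other edges at $*$.

It follows that $\omega\le b/2+(1-b/2)=1$ when $S\ne U$, and that $\omega\le q/2\le2$ when $S=U$. Summing over $S$,

$$\mathbb E\|\hat M-M\|_F^2\le C\big(r\theta+r^2\theta^{|U|}\big).$$

By (7) and the choice of $|U|$, we have $\theta^{|U|-1}\le1/r$, which completes the proof. ∎

**Proof of the second statement of Theorem 3.** Since $s\ge\sqrt r$, we have $\mu\ge1$, so Lemma 12 applies. By symmetry we may take $I\subseteq R$. Let $f=\nu^{q/2}\langle\hat M,\bigotimes_{i\in I}\xi_i\rangle$. This is a rotation-invariant polynomial in $\bar X$ of constant degree. By the first fundamental theorem of invariant theory, it is a polynomial of constant degree in $\bar G$, and hence in $G$. The rows in $I$ are isotropic and independent of each other and of $\hat M$, so

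$$\mathbb E(f-T_I)^2=\nu^q\,\mathbb E\|\hat M-M\|_F^2=o(\mathbb ET_I^2).\qquad∎$$

### B.4 From the tensor to the columns

We complete the proof of Theorem 3 in three steps.

*Step 1: clipping.* View $\hat M$ as a family of $r\times r$ slices $B_{\mathbf c}$, indexed by $\mathbf c\in[r]^{q-2}$. Place the slices side by side and truncate the singular values of the resulting matrix at $1$. Then stack the new slices vertically and truncate again. Call the result $\tilde M$.

Each truncation is the Frobenius projection onto a convex set that contains $M$. So $\|\tilde M-M\|_F\le\|\hat M-M\|_F$. The second truncation multiplies all slices on the right by one contraction, and therefore preserves the bound obtained from the first. The slices of $\tilde M$ thus satisfy

$$\Big\|\sum_{\mathbf c}B_{\mathbf c}B_{\mathbf c}^\top\Big\|_{\rm op}\le1,\qquad\Big\|\sum_{\mathbf c}B_{\mathbf c}^\top B_{\mathbf c}\Big\|_{\rm op}\le1.\tag{9}$$

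Write $\tilde M(\gamma)=\sum_{\mathbf c}\gamma_{\mathbf c}B_{\mathbf c}$ and $f_a=e_a^{\otimes(q-2)}$, and put $\eta=\epsilon/20$. The columns are exchangeable, so Lemma 12 gives $\mathbb E\|\tilde M(f_a)-e_ae_a^\top\|_F^2\le C\theta$ for each $a$. By Markov's inequality, with probability at least $1-n^{-\epsilon/3}$,

$$\|\tilde M(f_a)-e_ae_a^\top\|_F\le\eta/20.\tag{10}$$

We repeat the construction $\lceil6/\epsilon\rceil$ times on disjoint sets of rows outside $R$. With probability $1-o(1)$, every $a$ satisfies (10) in at least one repetition.

*Step 2: random contraction.* Suppose (10) holds for $a$. Draw a standard Gaussian vector $\gamma$ and write $\gamma=\gamma_0f_a+\gamma'$ with $\gamma'\perp f_a$. The tail bound for matrix Gaussian series (Tropp, 2012), with the variance parameters in (9), gives

$$\mathbb P\big(\|\tilde M(\gamma')\|_{\rm op}\ge x\big)\le2re^{-x^2/2}.$$

So $\|\tilde M(\gamma')\|_{\rm op}\le2\sqrt{\log n}$ with probability at least $1/2$. Independently, $\gamma_0\ge40\eta^{-1}\sqrt{\log n}$ with probability at least $n^{-C}$.

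When both events occur, $\tilde M(\gamma)/\gamma_0$ is within $\eta/10$ of $e_ae_a^\top$ in operator norm. Its top left singular vector is then within $\eta$ of $\pm e_a$. We draw $n^{C+1}$ vectors $\gamma$ for each repetition and keep both signs of each singular vector. With probability $1-o(1)$, the collection contains, for each $a$, a vector $z_a$ with $\|z_a-e_a\|\le\eta$. The collection is independent of the rows in $R$.

*Step 3: exact recovery.* For $j\in R$, the difference $(Yz_a)_j-\bar X_{ja}$ is a sum of independent centered terms bounded by $\eta$, with total variance at most $\rho\eta^2$. By Bennett's inequality, it exceeds $1/4$ in absolute value with probability at most

$$2(4e\rho\eta)^{1/(4\eta)}\le2n^{-5}.$$

So with probability $1-o(1)$, the rounding of $Yz_a$ agrees with $X_a$ on $R$ for every $a$.

For each vector $z$ in the collection, define $u$ on $R$ by rounding $Yz$. For $j\notin R$, define $u_j$ by rounding $(\rho|R|)^{-1}\sum_{i\in R}A_{ji}u_i$. By Lemma 9(3), the choice $z=z_a$ gives $u=X_a$. These vectors form a list of polynomial size that contains every column, and Lemma 11 completes the proof of Theorem 3. ∎

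## C Proof of Corollary 5

The samples determine $G=YY^\top$.

For part 1, keep only $n=\lceil n^\star r^\epsilon\rceil$ samples. Then $2r\le n\le r^3$, $k\ge\sqrt r$, and $s/s^\star=(n^\star/n)^{1/(q-2)}\le r^{-\epsilon/2}$. So Theorem 3 applies with a smaller $\epsilon$. For part 3, Theorem 4 applies with $n=2r$, again with a smaller $\epsilon$. In both cases we obtain $X$ up to a signed permutation of its columns.

We can then solve $Y=XO$ for $O$, provided $X$ has full column rank. A vector in a fixed subspace of dimension less than $r$ is determined by some fixed set of fewer than $r$ of its coordinates. Each entry of $X$ takes any given value with probability at most $1-\rho$. So a column lies in the span of the others with probability at most $(1-\rho)^{n-r}\le e^{-s}$, and a union bound over the columns gives full rank with probability $1-o(1)$.

For part 2, let $f$ be a polynomial of degree at most $D$ in $Y$, and put $\bar f=\mathbb E[f\mid X]$. This is a polynomial in $X$ of degree at most $D$ that is invariant under right multiplication by orthogonal matrices. It is therefore a polynomial of degree at most $D$ in $G$. Moreover, $\mathbb E[\bar fT_I]=\mathbb E[fT_I]$ and $\mathbb E\bar f^2\le\mathbb Ef^2$. Finally,

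$$s/s^\star=\min\big(s/\sqrt r,\ (n^\star/n)^{1/(q-2)}\big)\ge r^{\epsilon/2}.$$

For $D\le r^{\epsilon/31}$ and large $r$, this is at least $C_0D^{15}$, so Theorem 2 applies. ∎
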